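# Wasserstein Barycenters under a Variance Inequality: The Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that under a variance inequality alone, the minimax squared error for estimating a Wasserstein barycenter in dimension $d$ from $n$ measures has order $\min\{1,\ 1/n+d^2/n^2\}$. Under the same assumption, the empirical barycenter converges with an exponent that does not depend on $d$.

## 1 Introduction

Let $B$ be the closed unit ball of $\mathbb R^d$, and let $P$ be a distribution on the set $\mathcal P(B)$ of probability measures on $B$. A barycenter $\nu^*$ of $P$ minimizes $F(\nu)=\int W_2^2(\nu,\mu)\,dP(\mu)$. Put $\sigma^2=F(\nu^*)$ and $\mathcal E=F-\sigma^2$. For $K\ge1$, let $\mathcal V_d(K)$ be the class of all $P$ that satisfy the *variance inequality*
$$W_2^2(\nu,\nu^*)\le K\,\mathcal E(\nu)\qquad\text{for all }\nu\in\mathcal P(B).\tag{1}$$
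The task is to estimate $\nu^*$ from independent observations $\mu_1,\dots,\mu_n\sim P$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for all $d,n\ge1$.*

*(a) For every $K\ge 1$ there is an estimator $\tilde\nu$ such that, for all $P\in\mathcal V_d(K)$,*
$$\mathbb E\,W_2^2(\tilde\nu,\nu^*)\le C\left(\frac{K^2\sigma^2}{n}+K^4\log^2(2K)\,\frac{d^2}{n^2}\right).$$

*(b) If $K\ge7000$, then for every estimator $\tilde\nu$ there is a $P\in\mathcal V_d(K)$ with*
$$\mathbb E\,W_2^2(\tilde\nu,\nu^*)\ge c\,\min\left\{1,\ \frac1n+\frac{d^2}{n^2}\right\}.$$

**Theorem 2.** *Let $P\in\mathcal V_d(K)$, and let $\hat\nu$ be any measurable choice of a minimizer of $\sum_iW_2^2(\cdot,\mu_i)$. Then*
$$\mathbb E\,W_2^2(\hat\nu,\nu^*)\le C(d,K)\left(\frac{\log(2n)}{n}\right)^{1/40}.$$

Ahidar-Coutrix, Le Gouic and Paris [1] combined (1) with metric entropy bounds. For $d\ge3$ their rate for $\hat\nu$ is $n^{-1/d}$. Le Gouic, Paris, Rigollet and Stromme [2] obtained the rate $\sigma^2/n$ under a stronger assumption: every $\mu$ must be the image of $\nu^*$ under the gradient of an $\alpha$-strongly convex, $\beta$-smooth function with $\beta-\alpha<1$. By comparison, strong convexity of the optimal dual potentials already gives (1) [3].

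Carlier, Delalande and Mérigot [4] proved $\mathbb EW_2(\hat\nu,\nu^*)=O(n^{-1/30})$ when all the measures have suitably regular densities and supports. Stochastic mirror descent on a grid [5] has excess risk $O(\sqrt{d\log n/n})$, which (1) turns into the same slow rate for the squared error. See also [6, Section 8.2].

These works leave open whether (1) alone allows the parametric rate, and whether the exponent for $\hat\nu$ must deteriorate with $d$ under (1). The two theorems answer these questions. The estimator of Theorem 1 uses $K$ and is not computationally efficient. In Theorem 2 the constant is large in high dimension and the exponent is not optimized. We do not decide whether $\hat\nu$ itself attains the rate $1/n$.

The proofs borrow the following tools:

- Theorem 1(a) uses weighted entropies [7], a loss correction in the spirit of [8], and restarts [9].
- Theorem 1(b) uses the Garcia–Stichtenoth tower [10] and products of algebraic geometry codes, as in [11].
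- Theorem 2 uses an information bound as in [12] and matrix concentration [13].

Section 2 fixes notation and recalls duality. Section 3 contains the lemmas. The proofs of the theorems come last.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$, $L^1$ or total variation norm. The letter $C$ denotes absolute constants. Minimizers and optimal plans are always selected measurably.

The functional $F$ is defined for all compactly supported measures on $\mathbb R^d$ and is convex under mixtures. Projecting a measure onto $B$ does not increase $F$. Thus $\mathcal E\ge0$ everywhere, and $\mathcal E\le4$ on $\mathcal P(B)$.

A continuous function $v$ on $B$ defines a *potential* $u$ on $\mathbb R^d$ and a *gap* $D\ge0$ by
$$u(x)=\min_{y\in B}\big(|x-y|^2-v(y)\big),\qquad D(x,y)=|x-y|^2-u(x)-v(y).$$
Let $\nu$ be compactly supported and let $\mu\in\mathcal P(B)$. By Kantorovich duality, $v$ can be chosen with $W_2^2(\nu,\mu)=\int u\,d\nu+\int v\,d\mu$. We then call $u$ a potential for $(\nu,\mu)$. Optimal plans are concentrated on $\{D=0\}$, and for all $\nu'$,
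$$W_2^2(\nu',\mu)\ge W_2^2(\nu,\mu)+\int u\,d(\nu'-\nu).\tag{2}$$

We also need duality for barycenters [4, Proposition 1.1]. In our normalization, it provides a bounded measurable family of Lipschitz functions $f_\mu$ on $B$ with $\int f_\mu\,dP=0$, such that
$$v_\mu(y)=\min_{x\in B}\big(|x-y|^2-f_\mu(x)\big)\quad\text{satisfies}\quad\iint v_\mu\,d\mu\,dP=\sigma^2.$$
Let $u_\mu$ and $D_\mu$ be the potential and gap of $v_\mu$, and put $\bar u=\int u_\mu\,dP$. We have $u_\mu\ge f_\mu$ on $B$, and projecting $x$ onto $B$ does not increase $u_\mu(x)$. Hence $\bar u\ge0$ on $\mathbb R^d$.

Define the cost $c_\mu(x,y)=\bar u(x)+D_\mu(x,y)\ge0$. Let $G_\mu(\nu)$ be the optimal transport cost from $\nu$ to $\mu$ under $c_\mu$. Then
$$G_\mu(\nu)=W_2^2(\nu,\mu)+\int(\bar u-u_\mu)\,d\nu-\int v_\mu\,d\mu,\qquad \mathcal E(\nu)=\int G_\mu(\nu)\,dP(\mu).\tag{3}$$
In particular, $G_\mu(\nu^*)=0$ for $P$-almost all $\mu$, and $\bar u$ has a zero in $B$. The functions $u_\mu$, $v_\mu$ and $\bar u$ are $4$-Lipschitz on $B$. So on $B\times B$ the cost $c_\mu$ is $12$-Lipschitz in $x$, $8$-Lipschitz in $y$, and at most $24$.

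Finally, every finite nonnegative measure $\pi$ on $B\times B$ with marginals $\pi_1,\pi_2$ satisfies
$$G_\mu(\nu)\le\int c_\mu\,d\pi+24\big(\|\pi_1-\nu\|_1+\|\pi_2-\mu\|_1\big)\qquad(\nu\in\mathcal P(B)).\tag{4}$$
To see this, discard mass from $\pi$ until its marginals are dominated by $\nu$ and $\mu$, and couple the missing mass arbitrarily.

## 3 Auxiliary Results

The first lemma shows that a potential falls below its quadratic approximation by a nonnegative convex term. Both upper bounds depend on this sign.

**Lemma 1.** *Let $u$ be a potential with gap $D$. Suppose that $D(z,y_0)=0$, and put $N(h)=D(z+h,y_0)$. Then $N$ is convex, $0\le N(h)\le4|h|$, and*
$$u(z+h)-u(z)=2\langle z-y_0,h\rangle+|h|^2-N(h),\tag{5}$$
$$D(z+h,y)=D(z,y)-2\langle y-y_0,h\rangle+N(h).\tag{6}$$

*Proof.* Both identities follow by expanding squares. The minimum of the left side of (6) over $y\in B$ is zero. Therefore $N(h)=\max_{y\in B}\big(2\langle y-y_0,h\rangle-D(z,y)\big)$, which gives the other claims. ∎

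The next two lemmas construct the estimator. For $0<\varepsilon\le10^{-4}$ and an integer $T\ge1$, put
$$\zeta=\frac{d\log(1/\varepsilon)}{\varepsilon^2T},\qquad\theta=\zeta\sqrt{\varepsilon/d},\qquad H=\{h\in\theta\mathbb Z^d:|h|\le3\}.$$
Consider the following game. In round $t\le T$ a player chooses a distribution $p_t$ on $H$. The player is then shown a vector $g_t$ and a function $N_t$ with $0\le N_t(h)\le4|h|$. These define the loss
$$\ell_t(h)=\langle g_t,h\rangle+|h|^2-N_t(h).$$

**Lemma 2.** *There is a strategy whose total loss $\Lambda=\sum_t\langle\ell_t,p_t\rangle$ satisfies, for all $h\in H$,*
$$(1+4\varepsilon)\Lambda\le\sum_t\ell_t(h)+C\varepsilon T\big(|h|^2+\zeta^2\big)+\frac1{\varepsilon T}\sum_t|g_t|^2.$$

*Proof.* Put $r_t(h)=|h|^2-N_t(h)$, so that $|r_t(h)|\le4|h|$ on $H$. Let $\lambda_h=16(|h|+\zeta)/\varepsilon$, and write $\bar p$ for the mean of a distribution $p$. We use the Bregman divergence
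$$\mathsf B(q,p)=\varepsilon T|\bar q-\bar p|^2+\sum_h\lambda_h\Big(q(h)\log\frac{q(h)}{p(h)}-q(h)+p(h)\Big).$$
Start with $p_1(h)\propto\exp(-\sqrt d\,\|h\|_1/\zeta)$. Put $\tilde\ell_t=\ell_t+\varepsilon|r_t|$, and let $p_{t+1}$ minimize $\langle\tilde\ell_t,p\rangle+\mathsf B(p,p_t)$ over distributions $p$ on $H$. The minimizer has full support. Its first-order condition gives, for every distribution $q$,
$$\langle\tilde\ell_t,p_t-q\rangle\le\mathsf B(q,p_t)-\mathsf B(q,p_{t+1})+\Big[\langle\tilde\ell_t,p_t-p_{t+1}\rangle-\mathsf B(p_{t+1},p_t)\Big].$$

We bound the bracket in two parts. The linear part of $\tilde\ell_t$ and the quadratic part of $\mathsf B$ together contribute at most $|g_t|^2/(4\varepsilon T)$. For the rest, fix $h$ and put $z=r_t(h)+\varepsilon|r_t(h)|$. Then $|z|\le2|r_t(h)|\le\lambda_h$. Maximizing over $p_{t+1}(h)\ge0$ bounds the contribution of $h$ by
$$\lambda_hp_t(h)\big(e^{-z/\lambda_h}-1+z/\lambda_h\big)\le p_t(h)\,z^2/\lambda_h\le\varepsilon\, p_t(h)|r_t(h)|.$$
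These terms cancel against $\varepsilon\langle|r_t|,p_t\rangle$ on the left side. Taking $q=\delta_h$ and summing over $t$, we obtain
$$\Lambda-\sum_t\ell_t(h)\le A+\varepsilon\sum_t|r_t(h)|,\qquad A=\mathsf B(\delta_h,p_1)+\frac{\sum_t|g_t|^2}{4\varepsilon T}.\tag{7}$$

Next we compare $h$ with $-h$, for which $A$ has the same value. Let $M=\sum_t(|r_t(h)|+|r_t(-h)|)$. Since $N_t\ge0$, we have $|r_t(h)|\le2|h|^2-r_t(h)$. Also $r_t(h)+r_t(-h)=\ell_t(h)+\ell_t(-h)$. Applying (7) to both points gives
$$M\le4T|h|^2+2A-2\Lambda+\varepsilon M.$$
Hence $M\le8T|h|^2+4A-4\Lambda$. Substituting this in (7) yields
$$(1+4\varepsilon)\Lambda\le\sum_t\ell_t(h)+2A+8\varepsilon T|h|^2.$$

It remains to bound $\mathsf B(\delta_h,p_1)$. For $h=\theta k$ we have $p_1(h)\propto e^{-\sqrt\varepsilon\|k\|_1}$, with normalizing sum at most $(1+2/\sqrt\varepsilon)^d\le\varepsilon^{-d}$. Thus
$$\log\frac1{p_1(h)}\le\frac{d|h|}\zeta+d\log\frac1\varepsilon\le\varepsilon^2T(|h|+\zeta).$$
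Without the restriction $|h|\le3$, each coordinate of $k$ has variance at most $2/\varepsilon$. The restriction only lowers the mean of $|h|^2$, so this mean is at most $2\zeta^2$ under $p_1$. It follows that $\sum_h\lambda_hp_1(h)\le C\zeta/\varepsilon\le C\varepsilon T\zeta^2$. As $\bar p_1=0$, we conclude that $\mathsf B(\delta_h,p_1)\le C\varepsilon T(|h|^2+\zeta^2)$. ∎

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Given $\varepsilon\le10^{-4}$, a finitely supported $\nu_0\in\mathcal P(B)$ and $T$ independent observations from an arbitrary $P$, one can construct a finitely supported $\nu^+\in\mathcal P(B)$ with*
$$\mathbb E\,\mathcal E(\nu^+)\le\frac1{10}\mathcal E(\nu_0)+C_0\left(\varepsilon W_2^2(\nu_0,\nu^*)+\frac{\sigma^2}{\varepsilon T}+\frac{d^2\log^2(1/\varepsilon)}{\varepsilon^3T^2}\right).$$

*Proof.* The last fraction equals $\varepsilon\zeta^2$. If it exceeds $1$, the claim follows from $\mathcal E\le4$. So assume $\varepsilon\zeta^2\le1$. Then $\varepsilon T\ge\varepsilon^{-1/2}\log(1/\varepsilon)>900$.

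Run one copy $(p_t^x)$ of the strategy of Lemma 2 for each atom $x$ of $\nu_0$. Before seeing $\mu_t$, form
$$\nu_t=\frac1{20}\nu_0+\frac{19}{20}\sum_x\nu_0\{x\}\sum_{h\in H}p_t^x(h)\,\delta_{x+h}.$$
Let $u_t$ be a potential for $(\nu_t,\mu_t)$, with gap $D_t$. Give copy $x$ the loss $\ell_t^x(h)=u_t(x+h)-u_t(x)$. We decompose this loss by (5), taking for $y_0$ a zero of $D_t(x,\cdot)$ nearest to $x$. Optimal plans live on $\{D_t=0\}$ and $\nu_0\le20\nu_t$. Therefore the vectors $g_t^x=2(x-y_0)$ satisfy
$$\sum_x\nu_0\{x\}|g_t^x|^2\le80\,W_2^2(\nu_t,\mu_t).$$
Define $\nu^+$ as the projection of $\frac1T\sum_{t=1}^T\nu_t$ onto $B$.

Let $(X,X^*)$ be an optimal coupling of $\nu_0$ and $\nu^*$. Round each coordinate of $X^*-X$ at random, without bias, to a neighboring multiple of $\theta$. The result $Z$ lies in $H$ because $d\theta^2=\varepsilon\zeta^2\le1$. The convexity in Lemma 1 gives, for fixed observations,
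$$\mathbb E\,\ell_t^X(Z)\le\int u_t\,d(\nu^*-\nu_0)+\varepsilon\zeta^2,\qquad\mathbb E|Z|^2\le W_2^2(\nu_0,\nu^*)+\varepsilon\zeta^2.$$

Apply Lemma 2 to copy $X$ with $h=Z$, average over $(X,Z)$, and multiply by $19/20$. With $\nu'=\frac1{20}\nu_0+\frac{19}{20}\nu^*$, this gives
$$\sum_t\int u_t\,d(\nu_t-\nu')\le4\varepsilon\sum_t\int u_t\,d(\nu_0-\nu_t)+C\varepsilon T\big(W_2^2(\nu_0,\nu^*)+\zeta^2\big)+\frac{80}{\varepsilon T}\sum_tW_2^2(\nu_t,\mu_t).$$
Now use (2) on both sides and take expectations, noting that $\nu_t$ is independent of $\mu_t$. Put $e=\frac1T\sum_t\mathbb E\,\mathcal E(\nu_t)$. Since $\mathcal E(\nu')\le\mathcal E(\nu_0)/20$, we find
$$e\le\Big(\frac1{20}+4\varepsilon\Big)\mathcal E(\nu_0)+C\varepsilon\big(W_2^2(\nu_0,\nu^*)+\zeta^2\big)+\frac{80}{\varepsilon T}(\sigma^2+e).$$
The claim follows from $80/(\varepsilon T)<1/10$ and $\mathbb E\,\mathcal E(\nu^+)\le e$. ∎

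The next two lemmas provide the hard instances. We write $*$ for the coordinatewise product and $\operatorname{wt}$ for Hamming weight.

**Lemma 4.** *For every $m\ge1$ there are a length $s\le Cm$, a linear code $\mathcal C\subseteq\mathbb F_2^s$, a linear functional $\kappa:\mathcal C\to\mathbb F_2$ with kernel $\mathcal G$, and linear maps $\alpha\mapsto\alpha^\sharp\in\mathbb F_2^s$ and $w\mapsto w^\flat\in\mathcal G$ on $\mathbb F_2^m$, such that:*

1. *$\alpha^\sharp*w^\flat\in\mathcal C$ and $\kappa(\alpha^\sharp*w^\flat)=\langle\alpha,w\rangle$ for all $\alpha,w$.*
2. *Every word of $\mathcal C\setminus\mathcal G$, and every $w^\flat$ with $w\ne0$, has weight at least $s/108$.*

*Proof.* Let $k\ge1$ be minimal with $8^k\ge m$. By [10], there is a function field over $\mathbb F_{64}$ of genus at most $8^k$ with at least $t+1$ rational places, where $t=7\cdot8^k$. Single out one such place $P_\infty$, and evaluate functions at $t$ others.

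Let $\mathcal A\subseteq\mathcal A'\subseteq\mathbb F_{64}^t$ be the codes obtained from the functions whose only possible pole is $P_\infty$, of order at most $2\cdot8^k$ and $4\cdot8^k$, respectively. Products of two words of $\mathcal A$ lie in $\mathcal A'$. Nonzero words of $\mathcal A'$ have weight at least $3\cdot8^k\ge t/3$. The Riemann–Roch theorem gives $\dim\mathcal A\ge m+1$.

Choose $m+1$ positions at which words of $\mathcal A$ can take arbitrary values, and fix a linear extension map from these positions to $\mathcal A$. Let $\hat\alpha$ extend $(0,\alpha_1,\dots,\alpha_m)$, and let $\hat w$ extend $(\sum_jw_j,w_1,\dots,w_m)$.

Fix a basis $\beta_1,\dots,\beta_6$ of $\mathbb F_{64}$ over $\mathbb F_2$, and an $\mathbb F_2$-linear functional $\phi$ on $\mathbb F_{64}$ with $\phi(1)=1$. Put $s=36t$, and define $\Pi:\mathbb F_2^s\to\mathbb F_{64}^t$ by $\Pi(q)_p=\sum_{i,j}q_{p,i,j}\beta_i\beta_j$. Let $\mathcal C=\Pi^{-1}(\mathcal A')$. Let $\kappa(q)$ be the value of $\phi$ on the sum of $\Pi(q)$ over the chosen positions.

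Define $\alpha^\sharp_{p,i,j}$ as the $i$-th coordinate of $\hat\alpha_p$, and $w^\flat_{p,i,j}$ as the $j$-th coordinate of $\hat w_p$. Then
$$\Pi(\alpha^\sharp*w^\flat)=\hat\alpha*\hat w,\qquad\Pi(w^\flat)=\Big(\sum_i\beta_i\Big)\hat w.$$
This proves item 1 and shows that $w^\flat\in\mathcal G$. If $\kappa(q)\ne0$, then $\Pi(q)\ne0$, so $\operatorname{wt}(q)\ge t/3=s/108$. If $w\ne0$, apply this to $\alpha^\sharp*w^\flat$ for some $\alpha$ with $\langle\alpha,w\rangle=1$. ∎

**Lemma 5.** *There is an absolute constant $C_1$ such that for $d\ge C_1m$ there are measures $\mu_-,\mu_+,\mu_{\alpha,b}\in\mathcal P(B)$, indexed by $\alpha\in\mathbb F_2^m$ and $b\in\mathbb F_2$, with the following properties. For each $w\in\mathbb F_2^m$, the distribution*
$$P_w=\tfrac14\delta_{\mu_-}+\tfrac14\delta_{\mu_+}+2^{-m-1}\sum_\alpha\delta_{\mu_{\alpha,\langle\alpha,w\rangle}}$$
*satisfies (1) with $K=7000$ for all compactly supported $\nu$. Its barycenter $\nu_w$ satisfies $W_2^2(\nu_w,\nu_{w'})\ge1/864$ whenever $w\ne w'$.*

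*Proof.* We use the objects of Lemma 4. By the Gilbert–Varshamov bound, there is a linear map $E:\mathcal G\to\mathbb F_2^{10s}$ with kernel $\{w^\flat:w\in\mathbb F_2^m\}$ whose nonzero values have relative weight at least $1/4$. Define unit vectors $y(a,q)\in\mathbb R^{2s}$ for $a,q\in\mathbb F_2^s$, and $e(q)\in\mathbb R^{10s}$ for $q\in\mathcal G$, by
$$y(a,q)_{j,b}=\frac{(-1)^{q_j}}{\sqrt s}\mathbf 1\{a_j=b\}\quad(b\in\mathbb F_2),\qquad e(q)_j=\frac{(-1)^{E(q)_j}}{\sqrt{10s}}.$$
Let $\mu_-$, $\mu_+$ and $\mu_{\alpha,b}$ be uniform on the sets
$$\{(y(\mathbf 0,q),e(q)):q\in\mathcal G\},\qquad\{(y(\mathbf 1,q),e(q)):q\in\mathcal G\},\qquad\{(y(\alpha^\sharp,q),0):\kappa(q)=b\}.$$
Each set is an orbit of $\mathcal G$ acting by sign changes. We pad with zeros to reach dimension $d$. All points have norm at most $\sqrt2$, and we rescale by $1/\sqrt2$ at the end.

Fix $w$. Index the measures of $P_w$ by $i\in\{-,+\}\cup\mathbb F_2^m$, with weights $\lambda_i$. Consider a tuple $(y_i)$ of support points, with words $(q_i)$ and mean $\bar y=\sum_i\lambda_iy_i$. The absolute values of the coordinates of $y_i$ depend only on $i$. Hence, for a constant $V$ and all $x$,
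$$\sum_i\lambda_i|x-y_i|^2=|x-\bar y|^2+V+\Delta,\qquad\Delta=\sum_{\{i,j\}}\lambda_i\lambda_j\Delta_{ij}.\tag{8}$$
Here $\Delta_{ij}$ is the sum of $4|y_{i,k}y_{j,k}|$ over the coordinates $k$ where $y_i$ and $y_j$ have opposite signs.

For $q\in\mathcal G$, call the tuple with words
$$q_-=q,\qquad q_+=q+w^\flat,\qquad q_\alpha=q+\alpha^\sharp*w^\flat$$
*aligned*, and write $x_w(q)$ for its mean. Aligned tuples have $\Delta=0$. For uniform $q$ they couple the measures of $P_w$. By (8), the law $\nu_w$ of $x_w(q)$ is a barycenter and $\sigma^2=V$.

We claim that every tuple satisfies $|\bar y-x_w(q_-)|^2\le3456\,\Delta$. The left side is at most $8$. If $E(q_-+q_+)\ne0$, then $\Delta_{-+}\ge1$, so $\Delta\ge1/16$ and the claim holds. Otherwise $q_+=q_-+(w')^\flat$ for some $w'$, and
$$\Delta\ge\frac14\sum_\alpha\lambda_\alpha(\Delta_{\alpha-}+\Delta_{\alpha+})=\frac1s\sum_\alpha\lambda_\alpha\operatorname{wt}\big(q_\alpha+q_-+\alpha^\sharp*(w')^\flat\big).$$
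If $w'\ne w$, the word in parentheses lies in $\mathcal C\setminus\mathcal G$ for half of all $\alpha$. Then $\Delta\ge1/432$. If $w'=w$, then $\Delta_{\alpha-}+\Delta_{\alpha+}$ is the squared distance from $y_\alpha$ to its counterpart in the aligned tuple. Jensen's inequality then gives $|\bar y-x_w(q_-)|^2\le4\Delta$. This proves the claim.

Given $\nu$, glue optimal plans from $X\sim\nu$ to all the measures of $P_w$. Then $x_w(q_-)$ has law $\nu_w$. By (8) and the claim,
$$W_2^2(\nu,\nu_w)\le2\,\mathbb E|X-\bar y|^2+6912\,\mathbb E\Delta\le6912\,\mathcal E(\nu).$$
This inequality is invariant under rescaling.

Finally, coordinate $(j,b)$ of $x_w(q)$ has sign $(-1)^{q_j+bw^\flat_j}$ and absolute value at least $1/(4\sqrt s)$. If $w^\flat_j\ne(w')^\flat_j$, then $x_w(q)$ and $x_{w'}(q')$ have opposite signs at $(j,0)$ or at $(j,1)$. For $w\ne w'$, their squared distance is therefore at least $1/432$, and at least $1/864$ after rescaling. ∎

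The remaining lemmas concern the empirical barycenter $\hat\nu$ for a fixed $P\in\mathcal V_d(K)$. The constants in $\lesssim$ and $O(\cdot)$ depend only on $d$ and $K$. Put
$$\delta=\sqrt{\log(2n)/n},\qquad\tau=\delta^{1/20},\qquad r=\tau^3,\qquad L=\tau^{-14}.\tag{9}$$
Let $S=(\mu_1,\dots,\mu_n)$, and let $I$ be an independent uniform index. Given $(S,I)$, draw $(X,Y)$ from an optimal plan between $\hat\nu$ and $\mu_I$. This plan is also optimal for the cost $c_{\mu_I}$.

**Lemma 6.** *We have $\mathbb E\,c_{\mu_I}(X,Y)\lesssim\delta$. Moreover, if $Z$ is a function of $(S,X)$ with at most $M$ values, then*
$$\int\sum_z\big|\Pr(Z=z\mid\mu_I=\mu)-\Pr(Z=z)\big|\,dP(\mu)\le\sqrt{\frac{2\log M}n}.\tag{10}$$

*Proof.* By (3), the minimality of $\hat\nu$, and $G_{\mu_i}(\nu^*)=0$, we have
$$\frac1n\sum_iG_{\mu_i}(\hat\nu)\le\int\Big(\bar u-\frac1n\sum_iu_{\mu_i}\Big)\,d(\hat\nu-\nu^*).$$
Subtract from the integrand its value at $0$. It becomes an average of independent centered functions that are $8$-Lipschitz and bounded by $8$ on $B$. Hoeffding's inequality on a $\delta$-net shows that its expected supremum norm is $O(\delta)$.

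For (10), note that $I$ is independent of $(S,X)$. Since the $\mu_i$ are independent, the mutual informations between $Z$ and the individual $\mu_i$ sum to at most $\log M$. Apply Pinsker's inequality to each of them and average. ∎

Partition $B$ into its nonempty intersections $Q$ with half-open cubes of side $r/\sqrt d$. Let $\mathcal Q$ be the set of these *cells*, so that $\log|\mathcal Q|\lesssim\log(2n)$. Write $Q_x$ for the cell containing $x$. Choose $z_Q$ to minimize $\bar u$ on the closure of $Q$, and choose $y_\mu(Q)$ with $D_\mu(z_Q,y_\mu(Q))=0$. Define
$$\omega_\mu(Q)=\max_{|h|\le2r}D_\mu(z_Q+h,y_\mu(Q))\le8r.$$

**Lemma 7.** *For $x\in Q$ and $y\in B$,*
$$c_\mu(z_Q,y)\le2c_\mu(x,y)+\omega_\mu(Q),\qquad2r\,|y-y_\mu(Q)|\le c_\mu(x,y)+\omega_\mu(Q).\tag{11}$$
*Every event $\mathcal H$ determined by $(S,X)$ satisfies*
$$\mathbb E\big[\mathbf 1_{\mathcal H}\,\omega_{\mu_I}(Q_X)\big]\le8d^2r^2\Pr(\mathcal H)+O(\delta).\tag{12}$$

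*Proof.* Apply Lemma 1 with $z=z_Q$ and $y_0=y_\mu(Q)$, and write $x=z+h$. By (6),
$$D_\mu(z,y)=2D_\mu(x,y)-D_\mu(z+2h,y)-2N(h)+N(2h)\le2D_\mu(x,y)+\omega_\mu(Q).$$
Together with $\bar u(z)\le\bar u(x)$, this gives the first inequality in (11). For the second, let $e$ be the unit vector in the direction of $y-y_0$. Again by (6),
$$0\le D_\mu(x+re,y)=D_\mu(x,y)-2r|y-y_0|+N(h+re)-N(h).$$

The ball of radius $2r$ lies in the convex hull of the points $\pm h_j=\pm2r\sqrt d\,e_j$. Since $N$ is convex and nonnegative, $\omega_\mu(Q)\le\sum_j(N(h_j)+N(-h_j))$. From (5) and $\bar u\ge0$ we get
$$\int\omega_\mu(Q)\,dP(\mu)\le8d^2r^2+2d\,\bar u(z_Q).$$
Now apply (10) to $Z=(Q_X,\mathbf 1_{\mathcal H})$. Since $\mathbb E\,\bar u(z_{Q_X})\le\mathbb E\,\bar u(X)\lesssim\delta$ by Lemma 6, this proves (12). ∎

Put $R=\sqrt{32K}\,d\,r$ and
$$m_Q=\nu^*\{x:|x-z_Q|\le R\}+1/|\mathcal Q|.$$
Each point is within distance $R$ of $O(1)$ of the points $z_Q$, so $\sum_Qm_Q\lesssim1$. Call a cell *heavy* if $\hat\nu(Q)>Lm_Q$. The variance inequality forces heavy cells to carry little mass.

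**Lemma 8.** *The probability $a=\Pr(Q_X\text{ is heavy})$ satisfies $a\lesssim\tau^2$.*

*Proof.* We build a random measure with large atoms and small excess risk, and apply (1) to it.

If $Q_X$ is heavy, put $Z=Q_X$ and $X'=z_{Q_X}$. Otherwise let $Z=X'$ be a point nearest to $X$ in a fixed $\delta$-net of $B$ of size at most $(3/\delta)^d$. Then $X'$ is a function of $Z$, and the right side of (10) is $O(\delta)$. Lemmas 6 and 7 give
$$\mathbb E\,c_{\mu_I}(X',Y)\le8d^2r^2a+O(\delta).\tag{13}$$

Write $a_Q=\Pr(Z=Q)$, so that $a=\sum_Qa_Q$. We only consider cells with $a_Q>0$. Such cells are sometimes heavy and thus have $m_Q<1/L$. Independently of everything else, draw independent Poisson variables $J_Q$ with means $a_Q/(2m_Q)$. Put $\xi_Q=2m_QJ_Q/a_Q$, which has mean $1$ and variance $2m_Q/a_Q$. For net points $z$ put $\xi_z=1$. Define
$$\nu_\xi(\cdot)=\mathbb E\big[\xi_Z\mathbf 1\{X'\in\cdot\}\mid\xi\big],\qquad\pi_\xi^\mu(\cdot)=\mathbb E\big[\xi_Z\mathbf 1\{(X',Y)\in\cdot\}\mid\xi,\ \mu_I=\mu\big].$$
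Let $\nu'_\xi$ be $\nu_\xi$ normalized to mass one, or any element of $\mathcal P(B)$ if $\nu_\xi=0$. The mass of $\nu_\xi$ has mean $1$ and variance $\sum_Q2m_Qa_Q\le2a/L$. Hence
$$\mathbb E\|\nu'_\xi-\nu_\xi\|_1\le\sqrt{2a/L}.\tag{14}$$

We now estimate the terms of (4) for $\pi^\mu_\xi$, averaging over $\xi$ and $\mu\sim P$. The average cost is the left side of (13). By (10), the first marginal is at average distance $O(\delta)$ from $\nu_\xi$.

For the second marginal, put $a_Q^\mu=\Pr(Z=Q\mid\mu_I=\mu)$. Let $k_Q$ be the density of $\Pr(Z=Q,\,Y\in\cdot\mid\mu_I=\mu)$ with respect to $\mu$. The second marginal then has density $1+\sum_Q(\xi_Q-1)k_Q$. Given $(S,I)$, the point $Y$ has law $\mu_I$ and $X$ has law $\hat\nu$. Therefore
$$k_Q\le\Pr(Q\text{ is heavy}\mid\mu_I=\mu)\le\frac{a_Q^\mu}{Lm_Q},\qquad\int k_Q\,d\mu=a_Q^\mu.$$

Split the cells into two groups. Over the cells with $a_Q^\mu\le2a_Q$, the sum $\sum(\xi_Q-1)k_Q$ has variance at most $\frac4L\sum_Qk_Q$. By Jensen's inequality, its average $L^1(\mu)$ norm is at most $2\sqrt{a/L}$. The other cells contribute at most $2\sum a^\mu_Q\le4\sum|a_Q^\mu-a_Q|$, which averages to $O(\delta)$ by (10). Combining these bounds with (3), (4), (13) and (14), we obtain
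$$\mathbb E\,\mathcal E(\nu'_\xi)\le8d^2r^2a+O\big(\delta+\sqrt{a/L}\big).$$

On the other hand, cell $Q$ contributes mass $2m_QJ_Q$ to $\nu_\xi$ at the single point $z_Q$. The ball of radius $R$ around that point has $\nu^*$-mass at most $m_Q$. So every coupling of $\nu'_\xi$ with $\nu^*$ moves mass at least $\sum_Qm_QJ_Q-\|\nu'_\xi-\nu_\xi\|_1$ farther than $R$. Thus
$$\mathbb E\,W_2^2(\nu'_\xi,\nu^*)\ge R^2\big(a/2-\sqrt{2a/L}\big).$$
Since $R^2/2=16Kd^2r^2$, inequality (1) gives $r^2a\lesssim\delta+\sqrt{a/L}$. By (9), it follows that $a\lesssim\delta/r^2+1/(Lr^4)\lesssim\tau^2$. ∎

Let $k_y$ be the probability density on $\mathbb R^d$ proportional to $e^{-|\cdot-y|/\tau}$. It satisfies
$$k_{y'}\le e^{|y-y'|/\tau}k_y,\qquad\|k_y-k_{y'}\|_1\le|y-y'|/\tau,\qquad\int|z-y|\,k_y(z)\,dz=d\tau.\tag{15}$$
Call $Q$ *tame* for $\mu$ if $\omega_\mu(Q)\le r\tau$. For $g\in\mathbb R^{\mathcal Q}$, and with $\mathbf m=(m_Q)$, define
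$$A_\mu g=\sum_{Q\text{ tame}}g_Q\,k_{y_\mu(Q)},\qquad b_\mu=\int k_y\,d\mu(y),\qquad\chi_\mu(g)=\int_{\mathbb R^d}\frac{(A_\mu g-b_\mu)^2}{b_\mu+A_\mu\mathbf m}.$$
Finally, let $\hat g_Q=\hat\nu(Q)$ if $Q$ is not heavy, and $\hat g_Q=0$ otherwise.

**Lemma 9.** $\displaystyle\mathbb E\int\chi_\mu(\hat g)\,dP(\mu)\lesssim\tau^2$.

*Proof.* We first treat the observed measures. Write $\mu=\mu_I$ and $Y'=y_\mu(Q_X)$. Let $\mathcal U$ be the event that $Q_X$ is tame and not heavy. Let $\mathcal W$ be the event $c_\mu(X,Y)\le r\tau$. Lemmas 6–8 and Markov's inequality give
$$\Pr(\mathcal U^c)\lesssim\tau^2,\qquad\Pr(\mathcal W^c)\lesssim\frac\delta{r\tau}=\tau^{16},\qquad\mathbb E|Y-Y'|\lesssim r=\tau^3.$$

We have $A_\mu\hat g=f_1+f_2$, where
$$f_1=\mathbb E[\mathbf 1_{\mathcal U\cap\mathcal W}\,k_{Y'}\mid S,I],\qquad f_2=\mathbb E[\mathbf 1_{\mathcal U\setminus\mathcal W}\,k_{Y'}\mid S,I].$$
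On $\mathcal U\cap\mathcal W$, inequality (11) gives $|Y-Y'|\le\tau$. So $0\le f_1\le3b_\mu$ by (15). Also $0\le f_2\le LA_\mu\mathbf m$. It follows that
$$\chi_\mu(\hat g)\le4\|f_1-b_\mu\|_1+2L\|f_2\|_1.$$
Using (15) once more, we obtain
$$\mathbb E\,\chi_{\mu_I}(\hat g)\le4\Big(\Pr(\mathcal U^c)+\Pr(\mathcal W^c)+\frac{\mathbb E|Y-Y'|}\tau\Big)+2L\Pr(\mathcal W^c)\lesssim\tau^2.$$

To pass from the sample to $P$, we regard $\chi_\mu$ as a quadratic form. For $\psi=(\psi_0,(\psi_Q)_{Q})$, define the symmetric matrix $M_\mu$ by
$$\psi^{\mathsf T}M_\mu\psi=\int\frac{\big(\psi_0b_\mu+\sum_{Q\text{ tame}}\psi_Q\sqrt{m_Q}\,k_{y_\mu(Q)}\big)^2}{b_\mu+A_\mu\mathbf m}.$$
By Cauchy–Schwarz, the integrand is at most $\psi_0^2b_\mu+\sum_Q\psi_Q^2k_{y_\mu(Q)}$. Hence all eigenvalues of $M_\mu$ lie in $[0,1]$.

The matrices $M_{\mu_i}$ are independent and identically distributed, of size $p=|\mathcal Q|+1$. For such matrices, the matrix Bernstein inequality [13] gives
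$$\mathbb E\Big\|\frac1n\sum_iM_{\mu_i}-\int M_\mu\,dP\Big\|_{\mathrm{op}}\le C\Big(\sqrt{\frac{\log(2p)}n}+\frac{\log(2p)}n\Big)\lesssim\delta.$$
Now $\chi_\mu(\hat g)=\psi^{\mathsf T}M_\mu\psi$ for $\psi_0=-1$ and $\psi_Q=\hat g_Q/\sqrt{m_Q}$. This vector satisfies $|\psi|^2\le1+L$. So the population and sample averages of $\chi_\mu(\hat g)$ differ in expectation by $O(L\delta)=O(\tau^6)$. ∎

## Proof of Theorem 1

(a) Put $\varepsilon=\min\{10^{-4},1/(40C_0)\}/K$. Let $J$ be maximal with $2^{J+1}-1\le n$, so that $2^J>n/4$. Start from the Dirac measure at the origin. For $j=0,\dots,J$, apply Lemma 3 to the current measure with $T=2^j$ fresh observations. Let $\tilde\nu$ be the last output.

Write $e_j$ for the expected excess risk before step $j$. By Lemma 3 and (1),
$$e_{j+1}\le\frac{e_j}8+C\big(K\sigma^2\,2^{-j}+K^3\log^2(2K)\,d^2\,4^{-j}\big),\qquad e_0\le4.$$
Summing the resulting geometric series gives
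$$e_{J+1}\le C\left(\frac{K\sigma^2}n+K^3\log^2(2K)\frac{d^2}{n^2}\right).$$
One more application of (1) proves (a).

(b) First let $P$ be supported on the two Dirac measures $\delta_{\pm e_1}$. Its barycenter is the Dirac measure at the mean, and (1) holds with $K=1$. The classical lower bound for estimating a Bernoulli mean gives the term $c/n$. This proves (b) when $d<C_1$.

For $d\ge C_1$, take $m=\lfloor d/C_1\rfloor$ in Lemma 5, and put $t=\min\{1,m/(2n)\}$. Let $P_{w,t}$ draw from $P_w$ with probability $t$, and otherwise return the Dirac measure at the origin. Write $t\cdot\nu$ for the image of $\nu$ under $x\mapsto tx$. Expanding squares shows that
$$F_{P_{w,t}}(t\cdot\nu)=t^2F_{P_w}(\nu)+\text{const}.$$
Hence $P_{w,t}\in\mathcal V_d(7000)$, with barycenter $t\cdot\nu_w$. These barycenters have pairwise squared distances at least $t^2/864$.

Choose $w$ uniformly at random, and reveal to the estimator the index of each observed measure. The only information about $w$ is one linear equation $\langle\alpha,w\rangle=b$ for each observation of the form $\mu_{\alpha,b}$. The expected number of these equations is $nt/2\le m/4$. With probability at least $3/4$ there are fewer than $m$ of them.

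In that event, the posterior of $w$ is uniform on a set with at least two elements. An estimate can be closer than half the separation to at most one of the barycenters. The average risk is therefore at least $\frac38\cdot t^2/3456$. This is of order $\min\{1,d^2/n^2\}$, and together with the term $c/n$ it proves (b). ∎

*Remark.* Lemma 3 also handles the weaker inequality $W_2^2(\nu,\nu^*)\le K\mathcal E(\nu)^\beta$ with $0<\beta<1$. In step $j$ use $\varepsilon=10^{-4}\,2^{-j(1-\beta)/(2-\beta)}$. Young's inequality gives $e_{j+1}\le e_j/8+C(d,K,\beta)\,2^{-j/(2-\beta)}$. By Jensen's inequality, $\mathbb EW_2^2(\tilde\nu,\nu^*)\le C(d,K,\beta)\,n^{-\beta/(2-\beta)}$.

## Proof of Theorem 2

Fix the sample and a measure $\mu$, and put
$$\mu'=\sum_Q\hat\nu(Q)\,\delta_{y_\mu(Q)},\qquad b'=\int k_y\,d\mu'(y).$$
Then $b'\ge A_\mu\hat g$. By Cauchy–Schwarz and $\sum_Qm_Q\lesssim1$,
$$\tfrac12\|b'-b_\mu\|_1=\int(b_\mu-b')_+\le\|A_\mu\hat g-b_\mu\|_1\lesssim\sqrt{\chi_\mu(\hat g)}.$$

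Couple the densities $b'$ and $b_\mu$ maximally, and attach to the two points their unsmoothed versions, with laws $\mu'$ and $\mu$. When the smoothed points agree, the unsmoothed points differ by at most the sum of the two noise lengths. Otherwise they differ by at most $2$. Hence (15) gives
$$W_1(\mu',\mu)\le2d\tau+\|b'-b_\mu\|_1\lesssim\tau+\sqrt{\chi_\mu(\hat g)}.$$

Now transport $\hat\nu$ to $\mu'$ by $x\mapsto y_\mu(Q_x)$, and continue to $\mu$ by a $W_1$-optimal plan. Lemma 1 gives $D_\mu(x,y_\mu(Q_x))\le4r$, and $c_\mu$ is $8$-Lipschitz in its second argument. Therefore
$$G_\mu(\hat\nu)\le\int\bar u\,d\hat\nu+4r+8\,W_1(\mu',\mu).$$

Average over $\mu\sim P$ and over the sample. By (3), Lemma 6, Lemma 9 and Jensen's inequality,
$$\mathbb E\,\mathcal E(\hat\nu)\lesssim\delta+r+\tau\lesssim\tau=\left(\frac{\log(2n)}n\right)^{1/40}.$$
Inequality (1) completes the proof. ∎
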